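# The cosine measure of a function at almost every point

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cosine measure of a function at a point, introduced by Hare, Jarry-Bolduc and Planiden, quantifies how densely a set of vectors must cover the sphere to be sure of containing a descent direction. At a single point it can be any number in $[-1,1]$. We ask what it can be at almost every point. We show that the interior of the cone of descent directions of a lower semicontinuous function is convex almost everywhere. For a continuous function, the descent and ascent cones are also opposite at almost every point where both are non-empty. There are no other restrictions: every measurable field of cones obeying these two rules comes from a continuous function. The function can be taken $\mathcal C^\infty$ if a set of arbitrarily small probability is excluded. In particular, a measurable function is almost everywhere the cosine measure of a continuous function if and only if almost all of its values lie in $[0,1]$. We also determine the possible distributions of the cosine measure for Lipschitz, smooth and quasiconvex functions, and the largest dimension of the set where it is negative.

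**Keywords:** Cosine measure · Descent directions · Denjoy–Young–Saks theorem · Lusin-type theorem · Positive spanning sets

## 1 Introduction

Direct search methods compare the value of a function $f$ at a point $x$ with its values along a set $S$ of directions. The quality of $S$ is expressed by its *cosine measure* $\operatorname{cm}(S)$ [5, 10]. Hare, Jarry-Bolduc and Planiden [6] attached a corresponding number $\operatorname{cm}(f;x)$ to the function, and proved that a closed set $S$ with $\operatorname{cm}(S)>\operatorname{cm}(f;x)$ contains a descent direction. In dimension at least two, this number is $0$ wherever $f$ has a nonzero gradient. They showed that every value in $[-1,1]$ can occur at a critical point, and computed the value at the kinks of finite-max functions.

In their examples, the points with nonzero cosine measure form a null set. One might therefore expect a zero–one law, stating that almost every point has either a half-space of descent directions (value $0$) or no open cone of them (value $1$). Our aim is to decide this and, more generally, to answer the following question.

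> Up to null sets, which functions of $x$ have the form $\operatorname{cm}(f;x)$?

The zero–one law holds for quasiconvex functions, but fails for $\mathcal C^\infty$ functions. For continuous $f$, the answer is that *every* measurable function with values in $[0,1]$ occurs, and nothing else does. We obtain this from a description of the open cones of descent and ascent directions. Almost everywhere these cones are convex, and they are opposite unless one is empty (Theorem 7). Every measurable field with these properties is attained (Theorem 16).

The closest earlier results concern derivatives. Haslam-Jones [7] and Ward [15] extended the Denjoy–Young–Saks theorem to the plane, and Zajíček [16] extended it to separable Banach spaces; see also [4, 8]. It follows from their work that, at almost every point, the upper Hadamard directional derivative of an arbitrary function is linear or identically $+\infty$. A nonzero linear derivative provides a half-space of descent directions. The remaining cases, which include all those with $0<\operatorname{cm}(f;x)<1$, leave the descent cone undetermined. Moreover, descent is defined along rays, and the version of that theorem for derivatives along rays is false even for continuous functions [2]. From this literature we borrow the device of comparing two points through a third point supplied by the density theorem.

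In the converse direction, Alberti [1] showed that any Borel vector field is the gradient of a $\mathcal C^1$ function outside a set of small measure. Moonens and Pfeffer [13] obtained equality almost everywhere with a continuous function. Marchese and Schioppa [11] prescribed blow-ups of Lipschitz functions, which for Lebesgue measure must be linear. For Lebesgue measure, the only descent cones that these theorems prescribe are half-spaces. Our construction shares with [1] the use of cut-off functions on small boxes. It reaches arbitrary convex cones by using different supporting half-spaces at different scales.

Section 2 collects definitions and two lemmas. Section 3 establishes the restrictions on the descent cone and measures the exceptional sets. Section 4 contains the construction. Section 5 treats particular classes of functions and draws consequences for positive spanning sets, and Section 6 lists some open questions.

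## 2 Preliminaries

Throughout, $n\ge2$ and $\Omega\subseteq\mathbb R^n$ is non-empty and open. We write $\mathbb S$ for the unit sphere, $e_1,\dots,e_n$ for the coordinate vectors, and $B(x,r)$ for a closed ball. A *rational ball* is a closed ball with rational centre and positive rational radius. We fix a countable dense set $Q\subseteq\mathbb S$ containing $e_1,\dots,e_n$. A *cone* is a possibly empty set that is invariant under multiplication by positive scalars. The words *measurable*, *null* and *almost every* (a.e.) refer to Lebesgue measure. An inequality involving $f(y)$ includes the requirement $y\in\Omega$.

**Definition 1 (Cosine measure [6]).** For non-empty $S\subseteq\mathbb S$, let
$$\operatorname{cm}(S)=\min_{u\in\mathbb S}\ \sup_{d\in S}u^\top d .$$
The minimizers $u$ are the *cosine vectors* of $S$. We set $\operatorname{cm}(\emptyset)=-1$.

A vector $v$ is a *descent vector* of $f:\Omega\to\mathbb R$ at $x$ if $f(x+tv)<f(x)$ for all sufficiently small $t>0$. The unit descent vectors are the *descent directions*, and they form the set $D(f;x)$. The *cosine measure of $f$ at $x$* is
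$$\operatorname{cm}(f;x)=\operatorname{cm}(\mathbb S\setminus D(f;x)).$$
The cosine vectors of $f$ at $x$ are those of $\mathbb S\setminus D(f;x)$.

**Definition 2 (Descent and ascent cones).** The *descent cone* $K(f;x)$ is the interior of the set of descent vectors of $f$ at $x$. The *ascent cone* is $K(-f;x)$.

Both are open cones that omit the origin. The set $K(f;x)\cap\mathbb S$ is denoted by $D^{\mathrm o}$ in [6]. For $u\in\mathbb S$ and $c\in[-1,1]$, let $C(u,c)=\{v:u^\top v>c\|v\|\}$. The definitions give
$$\operatorname{cm}(f;x)\le c\iff C(u,c)\subseteq K(f;x)\ \text{ for some }u\in\mathbb S.\tag{1}$$
Hence $\operatorname{cm}(f;x)<1$ if and only if $K(f;x)\ne\emptyset$. Also, $K(f;x)=C(u,c)$ implies $\operatorname{cm}(f;x)=c$.

**Example 3.** Let $n=2$, $c\in(-1,1)$ and $f(x)=\sqrt{1-c^2}\,x_1+c|x_2|$. On the line $x_2=0$ we have $K(f;x)=C(-e_1,c)$, so $\operatorname{cm}(f;x)=c$. This cone is not convex when $c<0$. Off the line, the cosine measure is $0$.

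We shall meet sets that are obtained from Borel conditions by countable unions, countable intersections and universal quantifiers over real variables. Such sets are coanalytic, hence measurable [9]. In particular, if $f$ is Borel and $U$ is open, then $\{x:U\subseteq K(f;x)\}$ is measurable. It follows that $\{x:v\in K(f;x)\}$ is measurable for every $v$. Applying (1) with $u\in Q$ and rational $c$ shows that $\operatorname{cm}(f;\cdot)$ is measurable.

**Lemma 4.** *Let $x$ be a density point of a measurable set $A$, let $v,w_1,\dots,w_m\in\mathbb R^n$, and let $\eta>0$. For all sufficiently small $t>0$, the set*
$$\{y\in A\cap B(x+tv,t\eta):\ y+tw_1,\dots,y+tw_m\in A\}$$
*has positive measure.*

*Proof.* All the points involved lie in a ball of radius $O(t)$ about $x$, in which the complement of $A$ has measure $o(t^n)$. The conditions therefore remove a set of measure $o(t^n)$ from $B(x+tv,t\eta)$. ∎

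**Lemma 5.** *Let $f:\Omega\to\mathbb R$ be measurable and let $\alpha\in\mathbb R$. Then $\{x:f(x)=\alpha,\ K(f;x)\neq\emptyset\}$ is null.*

*Proof.* The set is covered by the countably many measurable sets
$$A=\{x: f(x)=\alpha,\ f(x+v/k)<\alpha\text{ for all integers }k\ge k_0\},\qquad v\in\mathbb Q^n,\ k_0\in\mathbb N.$$
For $k\geq k_0$, the points $y$ and $y+v/k$ cannot both lie in $A$. By Lemma 4, $A$ has no density point, so it is null. ∎

## 3 Cosine measure at almost every point

In this section, we find the restrictions that hold almost everywhere. One difficulty is that the range of step sizes giving descent may depend arbitrarily on the direction. We first isolate the directions near which this range is uniform, at the price of a non-strict inequality.

For a Borel function $f$, a rational ball $B$ and a rational $\delta>0$, define the measurable set
$$M(f;B,\delta)=\{x\in\Omega:\ K(f;x)\ne\emptyset,\ \ f(x+tw)\le f(x)\text{ for all }w\in B,\ t\in(0,\delta]\}.$$
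Let $G(f;x)$ be the set of $v\in K(f;x)$ such that $v\in\operatorname{int}B$ and $x\in M(f;B,\delta)$ for some $B$ and $\delta$. It is an open cone.

We call $x$ *typical* if it is a density point of every set $M(f;B,\delta)$ or $M(-f;B,\delta)$ that contains it. There are countably many such sets, so almost every point is typical.

**Lemma 6.** *If $f$ is lower semicontinuous, then $G(f;x)$ is dense in $K(f;x)$ for every $x\in\Omega$.*

*Proof.* Let $B_0\subseteq K(f;x)$ be a closed ball of positive radius. For large $k$, the sets
$$\{w\in B_0: f(x+tw)\le f(x)\text{ for all }t\in(0,1/k]\}$$
are closed, by lower semicontinuity. They cover $B_0$. By Baire's theorem one of them contains a rational ball, and the interior of that ball lies in $G(f;x)$. ∎

**Theorem 7.** *Let $f:\Omega\to\mathbb R$ be lower semicontinuous. The following hold at every typical point $x$, and hence almost everywhere.*

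1. *The cone $K(f;x)$ is convex and equal to $G(f;x)$.*
2. *If $f$ is continuous and both $K(f;x)$ and $K(-f;x)$ are non-empty, then $K(-f;x)=-K(f;x)$.*

*Proof.* (1) Write $G=G(f;x)$ and let $v_1,v_2\in G$. Choose $B_1,B_2,\delta$ and $\eta>0$ such that $B(v_i,2\eta)\subseteq B_i$ and $x\in M_i=M(f;B_i,\delta)$ for $i=1,2$.

By Lemma 4, the set $M_2\cap B(x+tv_1,t\eta)$ has positive measure for all small $t\in(0,\delta]$. By Lemma 5, it contains a point $y$ with $f(y)\ne f(x)$. Since $x\in M_1$, we have $f(y)<f(x)$.

If $w\in B(v_1+v_2,\eta)$, then $(x+tw-y)/t\in B(v_2,2\eta)$. Since $y\in M_2$, we obtain
$$f(x+tw)\le f(y)<f(x).\tag{2}$$
The range of $t$ does not depend on $w$, so $v_1+v_2\in G$. Thus the open cone $G$ is convex, and Lemma 6 gives
$$K(f;x)\subseteq\operatorname{int}\operatorname{cl}G=G.$$

(2) Part (1) applies to both $f$ and $-f$. Let $v_1\in K(-f;x)$ and $v_2\in K(f;x)$. Choose $B_1,B_2,\delta,\eta$ as before, now with $M_1=M(-f;B_1,\delta)$ and $M_2=M(f;B_2,\delta)$.

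The point $x$ is a density point of $M_1\cap M_2$. For small $t$, Lemmas 4 and 5 provide
$$y\in M_1\cap M_2\cap B(x-tv_1,t\eta)\quad\text{with}\quad f(y)\ne f(x).$$
Since $y\in M_1$ and $(x-y)/t\in B_1$, we have $f(y)<f(x)$. Since $y\in M_2$, inequality (2) holds for all $w\in B(v_2-v_1,\eta)$. Hence $v_2-v_1\in K(f;x)$.

Replacing $v_2$ by $sv_2$ and letting $s\downarrow0$ gives $-K(-f;x)\subseteq\operatorname{cl}K(f;x)$. The left side is open and $K(f;x)$ is open and convex, so $-K(-f;x)\subseteq K(f;x)$. Exchanging $f$ and $-f$ gives equality. ∎

**Corollary 8.** *Let $f:\Omega\to\mathbb R$ be lower semicontinuous. Then $\operatorname{cm}(f;x)\ge0$ for a.e. $x$. At a.e. $x$ with $\operatorname{cm}(f;x)<1$, the cosine vector is unique.*

*Proof.* Let $x$ be typical, and put $K=K(f;x)$ and $c=\operatorname{cm}(f;x)$. A convex cone that omits the origin contains no pair of opposite vectors. By (1), it follows that $c\ge0$.

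Suppose $c<1$ and put $\varrho=\sqrt{1-c^2}$. The cone $C(u,c)$ is generated by the open ball of radius $\varrho$ about $u$. If there were two distinct cosine vectors, $K$ would contain the open ball of radius $\varrho$ about their midpoint $m$, and $0<\|m\|<1$. It would then contain the open ball of radius $\varrho'=\varrho/\|m\|$ about $m/\|m\|$. Here $\varrho<\varrho'\le1$, because $0\notin K$. Now (1) gives $c\le\sqrt{1-\varrho'^2}<c$, a contradiction. ∎

### 3.1 Size of the exceptional sets

The null set in Theorem 7 can have full Hausdorff dimension.

**Example 9 (Non-convex descent cones on a set of dimension $n$).** Let $F$ consist of the numbers $\sum_{i\ge1}\epsilon_i2^{-i}$ with $\epsilon_i\in\{0,1\}$, where $\epsilon_i=0$ whenever $2^k<i\le2^k+k$ for some $k$. The restricted positions have density zero. Hence $\dim_HF=1$ and $\dim_HF^n=n$ [3, Chapters 1 and 3].

Put $r_k=2^{-2^k}$, $\delta_k=\sqrt n\,2^{-k}r_k$ and $s_k=k\delta_k$. Fix $k_0\ge4$ such that $s_k\le r_k/2$ for $k\ge k_0$. Let $\psi_k:\mathbb R^n\to[0,2s_k]$ be continuous, equal to $2s_k$ within distance $\delta_k$ of the set $r_k\mathbb Z^n-s_ke_n$, and zero at distance at least $2\delta_k$ from it. The function
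$$f(y)=y_n+\max_{k\ge k_0}\psi_k(y)$$
is continuous, since $s_k\to0$.

Let $x\in F^n$. It lies within $\delta_k$ of some $z_k\in r_k\mathbb Z^n$. Hence each $\psi_k$ vanishes near $x$, and $f(x-s_ke_n)\ge f(x)+s_k$. So $-e_n\notin D(f;x)$.

Now suppose that $d\in\mathbb S\setminus D(f;x)$ and $d_n<0$. Along a sequence $t\downarrow0$ there are indices $k\to\infty$ with $\psi_k(x+td)\ge t|d_n|$. Then $t\le2s_k/|d_n|=o(r_k)$. The point of $r_k\mathbb Z^n$ within $2\delta_k$ of $x+td+s_ke_n$ is therefore eventually $z_k$. This gives $\|td+s_ke_n\|\le3s_k/k$, which forces $d=-e_n$.

Consequently, $K(f;x)$ contains $-e_n\pm e_1$ but not $-e_n$.

Negative values of the cosine measure are confined to a smaller set. The proof is an application of the Marstrand–Mattila slicing theorem.

**Theorem 10.** *If $f:\Omega\to\mathbb R$ is continuous, then $\dim_H\{x:\operatorname{cm}(f;x)<0\}\le n-1$.*

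*Proof.* Let $W$ be the set of $(x,d)\in\Omega\times\mathbb S$ such that both $d$ and $-d$ lie in $D(f;x)$. Then
$$W=\bigcup_k\bigcap_{m>k}\{(x,d): f(x+td)<f(x)\text{ whenever }1/m\le|t|\le1/k\}.$$
The inner sets are open, so $W$ is Borel. Let $N$ be the Borel set of points $x$ whose section $\{d:(x,d)\in W\}$ has positive surface measure. By (1), $N$ contains every point with $\operatorname{cm}(f;x)<0$.

Suppose $\dim_HN>n-1$. By Frostman's lemma [12, Chapter 8], some compact subset of $N$ carries a probability measure $\lambda$ whose $s$-energy $\iint\|x-y\|^{-s}\,d\lambda(x)\,d\lambda(y)$ is finite for some $s\in(n-1,n)$.

For such a measure, [12, Theorems 9.7 and 10.7] give the following. For almost every $d\in\mathbb S$, the measure $\lambda$ is an integral, over $d^\perp$, of measures carried by the lines parallel to $d$. Almost all of these measures have finite $(s-n+1)$-energy, and hence have no atoms.

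A function of one variable has only countably many strict local maximizers. Thus $\{x:(x,d)\in W\}$ meets each line parallel to $d$ in a countable set, and so it is $\lambda$-null for almost every $d$. By Fubini's theorem, this contradicts $\lambda(N)=1$. ∎

The bound is attained by each negative value separately.

**Example 11 ($\operatorname{cm}(f;x)=c<0$ on a hypersurface).** For $f(y)=-\bigl|\|y\|^2-1\bigr|^{1/2}$, every direction is a descent direction at every point of $\mathbb S$. This gives $c=-1$.

Let $c\in(-1,0)$. The case $n=2$ is Example 3. For $n\ge3$, let $\theta(y)$ be the angle between $y$ and $e_1$, and let $f$ be continuous with
$$f(y)=\theta(y)+c\,\bigl|\|y\|^2-1\bigr|^{1/2}\qquad\text{for }\|y\|\ge1/2 .$$
At $x\in\mathbb S\setminus\{\pm e_1\}$, the vector $g=\nabla\theta(x)$ is a unit vector orthogonal to $x$. Every direction not orthogonal to $x$ is a descent direction. For a unit vector $d\perp x$, we have $f(x+td)-f(x)=t(g^\top d+c)+o(t)$. Therefore
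$$\operatorname{cl}(\mathbb S\setminus D(f;x))=\{d\in\mathbb S:\ d\perp x,\ g^\top d\ge|c|\}.$$
Taking $u=-g$ shows that $\operatorname{cm}(f;x)\le c$. The set above contains two vectors with midpoint $|c|g$, which gives the reverse inequality.

## 4 Constructing a function with prescribed cosine measure

We now show that Theorem 7 lists all the restrictions on the two cones.

**Definition 12 (Admissible pair).** An *admissible pair* assigns to each $x\in\mathbb R^n$ two open convex cones $K^-(x)$ and $K^+(x)$ that omit the origin, in such a way that

- the sets $\{x:v\in K^\pm(x)\}$ are measurable for every $v$, and
- $K^+(x)=-K^-(x)$ whenever both cones are non-empty.

A function $f$ *realizes* the pair at $x$ if
$$K(f;x)=K^-(x),\qquad K(-f;x)=K^+(x),\qquad D(f;x)\subseteq\operatorname{cl}\bigl(K^-(x)\cup-K^+(x)\bigr).$$

**Definition 13 (System of steps).** A *system of steps* for a measurable set $E\subseteq\mathbb R^n$ is a family of continuous non-decreasing functions $\phi^q_{a,b}:\mathbb R\to[0,1]$, indexed by $q\in Q$ and rationals $a<b$. Each $\phi^q_{a,b}$ must vanish on $(-\infty,a]$, equal $1$ on $[b,\infty)$, and be constant in a neighbourhood of $q^\top x$ for every $x\in E$.

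The function will be a sum of staircases with rapidly decreasing widths and heights. Near $x$, each staircase rises in a direction close to an outer normal of the desired cone. A ray inside the cone goes down all sufficiently fine staircases. A ray outside its closure goes up infinitely many of them, each time while the coarser ones are still constant. Thin ridges or trenches are added where exactly one of the two cones is to be empty.

In the pseudo-code, *most points at stage $k$* means all points outside a set of standard Gaussian measure at most $2^{-k}$. A *box* is a product of compact intervals with rational endpoints.

---

**Construction 1: Realizing an admissible pair**

Given an admissible pair, and a measurable set $E$ with a system of steps.

**0. Initialization.** Put $K(x)=K^-(x)\cup-K^+(x)$, which is an open convex cone, and
$$P(x)=\{p\in\mathbb S:p^\top v\le0\text{ for all }v\in K(x)\},\qquad
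\tau(x)=\begin{cases}-1&\text{if }K^+(x)=\emptyset\ne K^-(x),\\ \phantom{-}1&\text{if }K^-(x)=\emptyset\ne K^+(x),\\ \phantom{-}0&\text{otherwise.}\end{cases}$$
Choose measurable maps $p_k$ with $p_k(x)\in P(x)$, such that every point of $P(x)$ is a cluster point of $(p_k(x))_{k\ge1}$.

**1. Boxes.** Choose numbers $\rho_k$ decreasing strictly to $0$, and finite families $\mathcal R_k$ of pairwise disjoint boxes $R$ with labels $q_R\in Q$ and $\tau_R\in\{-1,0,1\}$, so that most points $x$ at stage $k$ satisfy

$(A_k)$ $\quad B(x,\rho_k)\subseteq R$ for some $R\in\mathcal R_k$ with $\|q_R-p_k(x)\|<1/k$ and $\tau_R=\tau(x)$.

**2. Staircases.** For $k=1,2,\dots$, do the following.

(2.1) Choose a rational $r_k\in(0,\rho_{k+1}/k]$ so that most points $x\in E$ at stage $k$ satisfy

$(B_k)$ $\quad g_1,\dots,g_{k-1}$ are constant on $B(x,kr_k)$.

(2.2) Choose a rational $\eta_k\in(0,r_k/2)$ so that most points $x$ at stage $k$ satisfy

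$(C_k)$ $\quad\operatorname{dist}(q_R^\top x,\,r_k\mathbb Z)>\eta_k$ for all $R\in\mathcal R_k$.

(2.3) For $q\in Q$, define
$$T_k^q(s)=j+\phi^q_{jr_k,(j+1)r_k}(s)\quad\text{for }s\in[jr_k,(j+1)r_k],\ j\in\mathbb Z,$$
$$V_k^q=\sum_{j\in\mathbb Z}\bigl(\phi^q_{jr_k-\eta_k,\,jr_k}-\phi^q_{jr_k,\,jr_k+\eta_k}\bigr).$$

(2.4) For $R=\prod_i[\alpha_i,\beta_i]\in\mathcal R_k$, define
$$\chi_R(y)=\prod_{i=1}^n\bigl(\phi^{e_i}_{\alpha_i-\theta,\,\alpha_i}-\phi^{e_i}_{\beta_i,\,\beta_i+\theta}\bigr)(y_i),$$
where the rational $\theta>0$ is so small that these functions have disjoint supports. Set
$$g_k(y)=\sum_{R\in\mathcal R_k}\chi_R(y)\,\bigl(T_k^{q_R}+2\tau_RV_k^{q_R}\bigr)(q_R^\top y).$$

**3. Sum.** Choose $a_k>0$ such that $\sum_{j>k}a_j\|g_j\|_\infty\le a_k/8$ for all $k$. Return $f_0=\sum_k a_kg_k$.

---

We first check that all the choices can be made.

In Step 0, the set $P(x)$ is compact, and it is non-empty by separation. Only rational $v$ are needed in its definition, so the graph of $P$ belongs to the product of the Lebesgue and Borel $\sigma$-algebras. A map with non-empty closed values and such a graph has a sequence of measurable selections that is dense in each value [14, Theorems 14.5 and 14.8]. Listing each selection infinitely often gives the maps $p_k$.

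For Step 1, take a measurable map $q:\mathbb R^n\to Q$ with finitely many values and $\|q-p_k\|<1/k$. The finitely many level sets of $(q,\tau)$ have compact subsets of total Gaussian measure at least $1-2^{-k-1}$. Each cube of a sufficiently fine dyadic grid meets at most one of these compact sets. We keep the cubes that meet one, with the corresponding labels. Shrinking these cubes slightly and taking $\rho_k$ small loses a further measure of at most $2^{-k-1}$.

Each $g_k$ has compact support and is a polynomial in finitely many functions $y\mapsto\phi^q_{a,b}(q^\top y)$. It is therefore constant near each point of $E$, so (2.1) holds for small $r_k$. Step (2.2) is possible because countably many hyperplanes form a null set. In Step 3, it suffices to require $a_j\|g_j\|_\infty\le2^{-j-3}\min_{i<j}a_i$ for $j\ge2$. In particular, each $a_j$ may in turn be taken as small as we wish.

The next lemma supplies the input.

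**Lemma 14.**

1. *Some set $E$ with null complement has a system of steps that are Hölder continuous of every exponent less than $1$.*
2. *Let $\mu$ be an absolutely continuous probability measure on $\mathbb R^n$, and let $\varepsilon\in(0,1)$. Some closed set $E$ with $\mu(E)>1-\varepsilon$ has a system of $\mathcal C^\infty$ steps.*

*Proof.* (1) Let $Z\subseteq[0,1]$ be the symmetric Cantor set whose $m$th stage consists of $2^m$ intervals of length $\ell_m=2^{-m}/(m+1)$. It is null. Let $\phi$ be its Cantor function, extended by $0$ to the left and by $1$ to the right.

An interval of length $\ell\in(\ell_{m+1},\ell_m]$ meets at most two intervals of stage $m$. The increment of $\phi$ on it is therefore at most $2^{1-m}\le4\ell\,(2+\log_2(1/\ell))$. This gives the Hölder continuity.

Put $\phi^q_{a,b}(s)=\phi((s-a)/(b-a))$. Let $E$ be the set of $x$ such that $q^\top x\notin a+(b-a)Z$ for all $q,a,b$.

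(2) For each triple $(q,a,b)$, choose a non-empty open interval $J\subseteq(a,b)$. Take these intervals so short that the slabs $\{x:q^\top x\in J\}$ have total $\mu$-measure less than $\varepsilon$. Let $\phi^q_{a,b}$ be a smooth step whose derivative has compact support in $J$, and let $E$ be the complement of the union of the slabs. ∎

We now prove that the construction is correct. We allow a small perturbation, which is needed in the smooth case.

**Lemma 15.** *Let $f_0$ be returned by Construction 1. Let $h:\mathbb R^n\to\mathbb R$ vanish on $E$ and satisfy $|h(y)|\le a_k/4$ whenever $\operatorname{dist}(y,E)\le\rho_k$. Then $f=f_0+h$ realizes the pair at a.e. point of $E$.*

*Proof.* By the Borel–Cantelli lemma, for a.e. $x\in E$ there is $k_0$ such that $(A_k)$, $(B_k)$ and $(C_k)$ hold for all $k\ge k_0$. Fix such an $x$, and write $K,P,\tau$ for $K(x),P(x),\tau(x)$. For $k\ge k_0$, let $q_k$ be the direction labelling the box in $(A_k)$. Put $s_k=q_k^\top x$, $T_k=T_k^{q_k}$ and $V_k=V_k^{q_k}$. We use only the following properties of these functions.

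- $T_k$ is non-decreasing and $T_k(jr_k)=j$ for $j\in\mathbb Z$. Hence $T_k$ increases by at least $1$ on every interval of length $2r_k$.
- $V_k$ is non-negative, equals $1$ on $r_k\mathbb Z$, and vanishes at distance at least $\eta_k$ from $r_k\mathbb Z$.

Fix $d\in\mathbb S$ and let $\Delta_j(t)=g_j(x+td)-g_j(x)$. Let $k\ge k_0$ and $0<t\le\rho_k$. Since $\chi_R=1$ on $R$, conditions $(A_k)$ and $(C_k)$ give
$$\Delta_k(t)=T_k(s_k+tq_k^\top d)-T_k(s_k)+2\tau V_k(s_k+tq_k^\top d).\tag{3}$$
Step 3 and the assumption on $h$ give
$$\Bigl|f(x+td)-f(x)-\sum_{j\le k}a_j\Delta_j(t)\Bigr|\le\frac{a_k}{2}.\tag{4}$$

*Case 1: $d\in K$ and $\tau\le0$.* Since $K$ is open, $\max_{p\in P}p^\top d<0$. Hence there are $\kappa>0$ and $k_1\ge\max\{k_0,2/\kappa\}$ such that $q_k^\top d\le-\kappa$ for all $k\ge k_1$.

Let $0<t\le k_1r_{k_1}$, and let $k\ge k_1$ satisfy $\rho_{k+1}<t\le\rho_k$. By $(B_{k_1})$, we have $\Delta_j(t)=0$ for $j<k_1$. By (3), we have $\Delta_j(t)\le0$ for $k_1\le j\le k$. Moreover,
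$$\kappa t>\kappa\rho_{k+1}\ge\kappa kr_k\ge2r_k,$$
so $\Delta_k(t)\le-1$. By (4), $f(x+td)\le f(x)-a_k/2$. Thus $d\in D(f;x)$.

*Case 2: $d\in K$ and $\tau=1$.* Take $\kappa$ and $k_1$ as in Case 1. For $k\ge k_1$, choose $t>0$ so that $s_k+tq_k^\top d$ is the largest multiple of $r_k$ below $s_k$. Then $t\le r_k/\kappa\le kr_k$, so $\Delta_j(t)=0$ for $j<k$ by $(B_k)$. By (3), $\Delta_k(t)\ge-1+2=1$. Hence $f(x+td)>f(x)$ by (4). These values of $t$ tend to $0$, so $d\notin D(f;x)$.

*Case 3: $d\notin\operatorname{cl}K$.* Some $p\in P$ satisfies $p^\top d>0$. This follows by separation, or by taking $p=d$ when $K$ is empty. Hence there is $\kappa>0$ such that $q_k^\top d\ge\kappa$ for infinitely many $k$. For each such $k\ge\max\{k_0,3/\kappa\}$, choose $t$ with
$$s_k+tq_k^\top d\in[s_k+2r_k,\ s_k+3r_k]\cap r_k\bigl(\mathbb Z+\tfrac12\bigr).$$
Then $0<t\le kr_k$, so $\Delta_j(t)=0$ for $j<k$. The last term in (3) vanishes, so $\Delta_k(t)\ge1$. As in Case 2, $d\notin D(f;x)$.

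Case 3 gives $D(f;x)\subseteq\operatorname{cl}K$, and therefore $K(f;x)\subseteq K$. By Cases 1 and 2, $K(f;x)$ equals $K$ when $\tau\le0$ and is empty when $\tau=1$. In both cases it equals $K^-(x)$.

Finally, consider the increments of $-f$ along $-d$. They satisfy (3) and (4) with $T_k(s)$, $V_k(s)$, $s_k$ and $\tau$ replaced by $-T_k(-s)$, $V_k(-s)$, $-s_k$ and $-\tau$. The two listed properties are preserved. The same three cases show that $K(-f;x)$ equals $-K$ when $\tau\ge0$ and is empty when $\tau=-1$. In both cases it equals $K^+(x)$. ∎

**Theorem 16.**

1. *Every admissible pair is realized almost everywhere by a function $f:\mathbb R^n\to\mathbb R$ that is Hölder continuous of every exponent less than $1$.*
2. *Let $\mu$ be an absolutely continuous probability measure on $\mathbb R^n$, and let $\varepsilon\in(0,1)$. There is a closed set $E$ with $\mu(E)>1-\varepsilon$ and the following property. For every admissible pair, some $f\in\mathcal C^\infty(\mathbb R^n)$ realizes the pair a.e. on $E$ and has a nonzero gradient a.e. outside $E$.*

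*Proof.* (1) Run Construction 1 with the steps of Lemma 14(1). Choose $a_k$ so small that the Hölder norm of $a_kg_k$ with exponent $k/(k+1)$, including the supremum norm, is at most $2^{-k}$. The series then converges in every Hölder norm with exponent less than $1$. Apply Lemma 15 with $h=0$.

(2) Run Construction 1 with the set and steps of Lemma 14(2). Require $a_k\|g_k\|_{\mathcal C^k}\le2^{-k}$, so that $f_0\in\mathcal C^\infty$.

By Vitali's covering theorem, there are disjoint closed balls $U_i\subseteq\mathbb R^n\setminus E$ covering almost all of $\mathbb R^n\setminus E$. Let $\psi_i$ be a smooth function supported in $U_i$ whose gradient is nonzero a.e. in $U_i$. Scale it so that $\|\psi_i\|_{\mathcal C^i}\le2^{-i}$, and so that $\|\psi_i\|_\infty\le a_k/4$ for the finitely many $k$ with $\rho_k\ge\operatorname{dist}(U_i,E)$.

Then $\psi=\sum_i\psi_i$ is smooth, and Lemma 15 applies to $h=\lambda\psi$ for every $\lambda\in(0,1)$. The sets
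$$\{x\notin E:\ \nabla\psi(x)\ne0,\ \nabla f_0(x)+\lambda\nabla\psi(x)=0\}$$
are disjoint for different $\lambda$, so all but countably many of them are null. Take $f=f_0+\lambda\psi$ with $\lambda$ outside the countable exceptional set. ∎

Theorems 7 and 16 show that, up to null sets, the admissible pairs are exactly the fields of descent and ascent cones of continuous functions. In particular, they answer the question of Section 1.

**Corollary 17.** *For $c:\Omega\to[-1,1]$, the following are equivalent.*

1. *$c=\operatorname{cm}(f;\cdot)$ a.e. for some lower semicontinuous $f:\Omega\to\mathbb R$.*
2. *$c=\operatorname{cm}(f;\cdot)$ a.e. for some $f$ that is Hölder continuous of every exponent less than $1$.*
3. *$c$ is measurable and $c\ge0$ a.e.*

*Proof.* Clearly (2) implies (1), and (1) implies (3) by Corollary 8. Assume (3). Redefine $c$ to be $0$ where it is negative and outside $\Omega$. Apply Theorem 16(1) with $K^-(x)=C(e_1,c(x))$ and $K^+(x)=-K^-(x)$. ∎

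Replacing $e_1$ by a measurable field of unit vectors also prescribes the cosine vector at a.e. point where $c<1$.

## 5 The cosine measure of Lipschitz, smooth and quasiconvex functions

The functions of Section 4 oscillate along rays. We show that values in $(0,1)$ cannot occur on a set of positive measure without such oscillation.

Call $f$ *non-oscillating* if, for all $x\in\Omega$ and $d\in\mathbb S$, the difference $f(x+td)-f(x)$ is non-positive for all small $t>0$ or non-negative for all small $t>0$. A quasiconvex function on a convex set is non-oscillating, because $\{t\ge0:f(x+td)\le f(x)\}$ is an interval containing $0$.

**Theorem 18 (Zero–one law).** *Let $f:\Omega\to\mathbb R$ be lower semicontinuous and non-oscillating. For a.e. $x$, the cone $K(f;x)$ is empty or an open half-space. In particular, $\operatorname{cm}(f;x)\in\{0,1\}$ a.e.*

*Proof.* For $d\in Q$, $\sigma\in\{-1,1\}$ and rational $\delta>0$, define the measurable set
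$$A(d,\sigma,\delta)=\{x:\ \sigma\,(f(x+td)-f(x))\le0\text{ for all }t\in(0,\delta]\}.$$
Almost every $x$ is typical and is a density point of each of these sets that contains it. Fix such an $x$ with $K=K(f;x)\ne\emptyset$.

Let $d\in Q$, and choose $\sigma$ and $\delta$ with $x\in A(d,\sigma,\delta)$. Let $v\in K$. By Theorem 7, after decreasing $\delta$, there are $B$ and $\eta>0$ such that $B(v,2\eta)\subseteq B$ and $x$ is a density point of
$$A=A(d,\sigma,\delta)\cap M(f;B,\delta),$$
with $x\in A$.

For small $t$, Lemmas 4 and 5 give $y\in A\cap B(x+tv,t\eta)$ such that $z=y+\sigma td\in A$ and $f(y)\ne f(x)$. Then $f(y)<f(x)$. Also $f(z)\le f(y)$, by $y\in A$ when $\sigma=1$ and by $z\in A$ when $\sigma=-1$.

For $w\in B(2v+\sigma d,\eta)$, we have $(x+tw-z)/t\in B$, so $f(x+tw)\le f(z)<f(x)$. Thus $2v+\sigma d\in K$. Letting $v\to0$ within $K$ gives $\sigma d\in\operatorname{cl}K$.

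Since $Q$ is dense, $\operatorname{cl}K\cup-\operatorname{cl}K=\mathbb R^n$. The convex cone $K$ lies in an open half-space $H$ bounded by a hyperplane through the origin. As $H$ misses $-\operatorname{cl}K$, we obtain $H\subseteq\operatorname{cl}K$, and so $K=H$. ∎

We can now describe the cosine measure at a random point. Below, $\delta_c$ denotes the unit mass at $c$.

**Theorem 19.** *Let $\Omega$ be convex, and let $X$ be a random point of $\Omega$ with an everywhere positive density. For each class in the table, the distributions $\nu$ of $\operatorname{cm}(f;X)$, as $f$ ranges over the class, are exactly the probability measures indicated.*

| | Class of functions on $\Omega$ | Possible distributions |
|---|---|---|
| (i) | lower semicontinuous; continuous | $\nu([0,1])=1$ |
| (ii) | locally Lipschitz; $\mathcal C^\infty$ | $\nu([0,1])=1$, and either $\nu(\{0\})>0$ or $\nu=\delta_1$ |
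| (iii) | lower semicontinuous and quasiconvex; convex | $\nu(\{0,1\})=1$ |
| (iv) | real analytic | $\nu=\delta_0$ or $\nu=\delta_1$ |

*Proof.* Let $\mu$ be the distribution of $X$. We use the fact that a finite atomless measure can be mapped measurably onto any Borel measure on $[0,1]$ with the same total mass.

(i) This follows from that fact and Corollary 17.

(ii) Let $f$ be locally Lipschitz. It is differentiable a.e., and $\operatorname{cm}(f;x)=0$ wherever its gradient is nonzero [6, Section 3]. If $\nu(\{0\})=0$, then $\nabla f=0$ a.e. Hence $f$ is constant and $\nu=\delta_1$.

Conversely, constant functions give $\delta_1$ and nonzero linear functions give $\delta_0$. Suppose $\varepsilon=\nu(\{0\})\in(0,1)$, and take $E$ from Theorem 16(2). The measure $\nu-(1-\mu(E))\delta_0$ is non-negative and has mass $\mu(E)$. It is therefore the image of $\mu|_E$ under a measurable map $c:\mathbb R^n\to[0,1]$. Apply Theorem 16(2) to the pair used in Corollary 17. The resulting smooth function has cosine measure $c$ a.e. on $E$ and $0$ a.e. outside $E$, so its distribution is $\nu$.

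(iii) Necessity follows from Theorem 18. The functions $\max\{x_1,a\}$, together with constant and linear functions, give all distributions on $\{0,1\}$.

(iv) A non-constant analytic function on $\Omega$ has a nonzero gradient a.e., and a constant function gives $\delta_1$. ∎

### 5.1 Consequences for positive spanning sets

The threshold in the descent guarantee of [6] cannot be lowered by discarding a null set of points.

**Corollary 20.** *Let $S\subseteq\mathbb S$ positively span $\mathbb R^n$, and let $\operatorname{cm}(S)<c<1$. There is a continuous $f$ such that*
$$\operatorname{cm}(f;x)=c\quad\text{and}\quad S\cap D(f;x)=\emptyset$$
*for a.e. $x\in\mathbb R^n$. For $\mu$ and $\varepsilon$ as in Theorem 16, some $\mathcal C^\infty$ function has these properties on a set of $\mu$-measure greater than $1-\varepsilon$.*

*Proof.* Since $S$ positively spans $\mathbb R^n$, we have $c>0$. If $u$ is a cosine vector of $S$, then $S$ misses $\operatorname{cl}C(u,c)$. Apply Theorem 16 to the constant pair $K^-=C(u,c)$, $K^+=-C(u,c)$. ∎

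A poll step, however, needs only one lower function value. For this weaker purpose, any positive spanning set suffices almost everywhere.

**Proposition 21.** *Let $f:\Omega\to\mathbb R$ be measurable, let $S$ be a finite positive spanning set of $\mathbb R^n$, and let $t_j>0$ tend to $0$. For a.e. $x$ with $\operatorname{cm}(f;x)<1$, we have $\min_{d\in S}f(x+t_jd)<f(x)$ for infinitely many $j$.*

*Proof.* A non-empty open cone contains a vector $\sum_{d\in S}\lambda_dd$ with all $\lambda_d\ge0$. It therefore contains $\sum_{d\in S}\lfloor N\lambda_d\rfloor d$ for large $N$. Hence every point where the statement fails lies in one of the countably many measurable sets
$$A=\{x:\ f(x+t_jv)<f(x)\le f(x+t_jd)\text{ for all }j\ge J,\ d\in S\},$$
where $J\in\mathbb N$ and $v=d_1+\dots+d_m$ with $d_i\in S$.

If $A$ had a density point, Lemma 4 would give $j\ge J$ and $y\in A$ with $y+t_j(d_1+\dots+d_i)\in A$ for all $i\le m$. The values of $f$ do not decrease along this chain. Thus $f(y+t_jv)\ge f(y)$, which contradicts $y\in A$. So $A$ is null. ∎

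## 6 Conclusion

Up to null sets, the descent and ascent cones of a continuous function are restricted only by measurability, convexity and the symmetry in Theorem 7. Its cosine measure is restricted only by measurability and non-negativity. Several questions remain.

For smooth functions we have found all distributions of the cosine measure, but not all functions $\operatorname{cm}(f;\cdot)$. A first step would be to characterize the closed sets $E$ for which Theorem 16(2) holds.

Lower semicontinuity enters the proof of Theorem 7, apart from measurability, only through the Baire argument of Lemma 6. We do not know whether the descent cone of every Borel function is convex almost everywhere.

Finally, the cosine measure depends only on the interior of the set of descent directions. The possible behaviour of the whole set $D(f;x)$ at almost every point is not determined here, and it would be relevant to methods that poll in random directions.
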